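\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,dsfont,enumerate}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathds{1}}
\newcommand{\pb}{\overline{p}}
\newcommand{\Maj}{\mathrm{Maj}}
\newcommand{\Nb}{N_{\mathsf{blind}}}
\newcommand{\Na}{N_{\mathsf{all}}}

\title{Optimal query complexity for private sequential learning\\ under unknown noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner searches for a number in $[0,1]$ by comparison queries, and an eavesdropper sees the queries but not the responses. The learner wants accuracy $\epsilon$, and must keep the eavesdropper's chance of reaching accuracy $\delta$ at most $1/L$. Xu, Xu and Yang showed that, at a fixed confidence level, flipping every response with one known probability changes the query complexity by only a constant factor. We show that this result needs the noise to be known almost exactly, and we determine the price when it is not.

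If the error probabilities are known only to within $\pm\eta$, the term $L\log(\delta/\epsilon)$ in the optimal query complexity is multiplied by $\Theta\big(1+\log\log(\delta/\epsilon)/\log(1/\eta)\big)$, for all $\delta\le 1/(2L)$. At the endpoint $\delta=1/L$, with $L\ge3$ fixed, the complexity jumps from $\Theta(\log(1/\epsilon))$ at $\eta=0$ to $\Theta(1/\epsilon)$ at every $\eta>0$. If up to $k$ responses may be wrong in an arbitrary way, then $\Omega(kL\log(\delta/\epsilon))$ queries are needed, so a private learner can tolerate only a vanishing fraction of errors. None of these costs arises without privacy.
\end{abstract}

\section{Introduction}

Binary search is robust to noise. A learner can locate $X^*\in[0,1]$ to within $\epsilon$ using $O(\log(1/\epsilon))$ comparisons even if each response is wrong with constant probability \cite{BZ,FRPU}. She does not need to know that probability, which may vary from one query location to another, as long as it stays bounded away from $1/2$ from below \cite{CN}. She can even withstand $k$ errors placed by an opponent, using $O(\log(1/\epsilon)+k)$ queries \cite{RMKWS}.

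This paper asks how much of that robustness is left when the search is observed. In the Private Sequential Learning model of Tsitsiklis, Xu and Xu \cite{TXX}, an adversary sees every query and no response. The target is uniformly distributed, and the adversary must be unable to guess it to within $\delta/2$ with probability above $1/L$. Xu, Xu and Yang \cite{XXY} proved that the noiseless query complexity is $\log\frac1{L\delta}+L\log\frac\delta\epsilon\pm O(L)$.\footnote{All logarithms are to base $2$.} They also considered responses that are flipped independently with a known probability $1-p$. For a learner allowed to fail with probability $1/M$, they obtained
\begin{equation}\label{eq:xxy}
N\asymp \log\frac1\epsilon+L\log\frac\delta\epsilon+L\log M .
\end{equation}
Their strategy is built from a search algorithm that tolerates unknown noise, so one might expect \eqref{eq:xxy} to tolerate it as well.

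\medskip\noindent{\bf Our contributions.} We determine how far \eqref{eq:xxy} extends.
\begin{enumerate}
\item Suppose that the error probabilities are only known to lie within $\eta$ of $1-p$. We find the optimal query complexity up to constant factors, jointly in $\epsilon,\delta,L,M$ and $\eta$. With $\delta,L,M$ fixed, \eqref{eq:xxy} remains true if and only if $\eta\le(\log(1/\epsilon))^{-\Omega(1)}$. For constant $\eta$, the $\log\log$ factor that noisy search algorithms were designed to remove becomes necessary.
\item At $\delta=1/L$, the largest value for which privacy is possible, any uncertainty about the noise increases the query complexity exponentially when $L\ge3$.
\item Against $k$ arbitrary errors, the cost is multiplicative in $k$. Repeating every query $2k+1$ times is optimal up to a constant factor whenever $\epsilon\le\delta^{1+1/L}$.
\end{enumerate}
In all three results the adversary is the one in \cite{XXY}. He sees neither the responses nor which of them were wrong.

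\subsection{A motivating example}
In the pricing application of \cite{TXX,XXY}, a firm tests a sequence of prices while a competitor watches. The firm hides its real search by running decoy searches in other price ranges. Suppose that surveys at some prices are slightly more prone to false positives than surveys at others, and that the competitor knows which ones. The real search then takes more wrong turns at the unreliable prices. A decoy search below the optimal price cannot imitate this, because every correct answer there is positive and the firm never observes a false positive. Over a long search, the difference identifies the real one.

\subsection{Comparison with prior work}
The multiplicative price of privacy in the Bayesian setting was established by Xu \cite{Xu} and sharpened in \cite{XXY}. It was extended to convex optimization in \cite{XXY2}. Sun and Zhou \cite{SZ} recently gave achievability bounds for private twenty questions with set-valued queries over a known, query-dependent channel. To our knowledge, private search has not been studied under unknown or worst-case noise, and the best available lower bounds are those inherited from \cite{XXY}. Our first noise model is the bounded, or Massart, noise of learning theory \cite{MN,CN}, with the width of the allowed range as a parameter. Our second is the R\'enyi--Ulam model \cite{RMKWS}.

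A conflict between privacy and error correction is known in interactive coding. Chung, Pass and Telang \cite{CPT} limit the error rate of knowledge-preserving compilers for general protocols. Gelles, Sahai and Wadia \cite{GSW} show that private two-party computation cannot in general tolerate a constant fraction of errors. Theorem~\ref{thm:lies} is in the same spirit. Those works forbid any additional leakage, so they do not give bounds for the much weaker requirement that one estimate should fail.

\subsection{Summary of main results}
Throughout, we write
\[
R=\log(\delta/\epsilon),\qquad \Lambda=\log(1/\epsilon).
\]
Table~\ref{tab} shows the results for constant $M$ and constant $\eta>0$. Noise is called \emph{blind} if its level depends only on the query and on the correct answer to that query.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|l|}
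\hline
Noise & Without privacy & With privacy & \\ \hline
Known exactly & $\Lambda$ & $\Lambda+LR$ & \cite{XXY}\\
Unknown and blind, $\delta\le 1/(2L)$ & $\Lambda$ & $\Lambda+LR\log R$ & Theorem~\ref{thm:main}\\
Unknown, $\delta\le 1/(2L)$ & $\Lambda$ & $\Lambda\log\Lambda+LR\log R$ & Theorem~\ref{thm:main}\\
Unknown, $\delta=1/L$, fixed $L\ge3$ & $\Lambda$ & $1/\epsilon$ & Theorem~\ref{thm:end}\\
$k$ errors, $\epsilon\le\delta^{1+1/L}$ & $\Lambda+k$ & $kLR$ & Theorem~\ref{thm:lies}\\ \hline
\end{tabular}
\caption{Optimal query complexity, up to constant factors.}\label{tab}
\end{table}

\section{New insights and algorithmic ideas}

The lower bounds in \cite{Xu,XXY} use an adversary who counts queries. Near the target, $O(R)$ queries are enough for accuracy in the presence of bounded noise, so counting cannot prove more than $\Omega(LR)$. Our adversary instead looks for the place where the queries \emph{react to the noise}.

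The starting point is that a fast learner can be steered. Suppose she spends far fewer than $k$ queries near the target per bit of accuracy. Then, in a typical interval around the target, most of her first $k$ queries fall in the quarter that contains it. If those $k$ queries were answered as though the target were another point $y$ of the interval, they would gather around $y$. An opponent with $k$ errors can arrange exactly this.

A small change in the error probabilities cannot arrange it. However, the probability of any sequence of $k$ responses is a polynomial of degree at most $k$ in the error probabilities. By attaching signed weights to what he observes, the adversary obtains an unbiased estimate of what \emph{would} have happened under steering. The weights have size $\eta^{-O(k)}$. Averaging over $R^{\Omega(1)}$ scales overcomes this variance when $k$ is a small multiple of $\log R/\log(1/\eta)$.

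The upper bound removes the low-degree terms on which this estimate relies. We perturb the majority vote so that many derivatives of its error probability vanish at the nominal noise level. A vote of $m$ responses then has an error probability that varies by only $\eta^{\Omega(m)}$ over the allowed range.

\paragraph{Organization} Sections~\ref{sec:model} and~\ref{sec:results} give the model and the theorems. Section~\ref{sec:alg} describes the querying strategy and Section~\ref{sec:lower} the adversary's tests. Section~\ref{sec:concl} lists open questions. Complete proofs are in the appendices.

\section{Problem formulation}\label{sec:model}

The target $X^*$ is uniform on $[0,1)$, and the learner has an independent private seed $Y$. Her query $q_i\in[0,1]$ is a function of $Y$ and the earlier responses $r_1,\dots,r_{i-1}\in\{0,1\}$. The \emph{correct answer} to $q_i$ is $\one\{X^*\ge q_i\}$. After at most $n$ queries she outputs $\widehat X$. By padding with queries at $1$, we may assume that she makes exactly $n$. The adversary's estimate $\widetilde X$ is a possibly randomized function of $(q_1,\dots,q_n)$. As in \cite{XXY}, for an integer $L\ge2$ and a given noise law, a strategy is
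\begin{itemize}
\item \emph{$(\epsilon,M)$-accurate} if $\PP\{|\widehat X-X^*|>\epsilon/2\}\le 1/M$;
\item \emph{$(\delta,L)$-private} if $\PP\{|\widetilde X-X^*|\le\delta/2\}\le 1/L$ for every $\widetilde X$.
\end{itemize}
The query complexity of a \emph{class} of noise laws is the least $n$ for which one strategy is accurate and private under every law in the class. Since privacy quantifies over all estimators, the adversary may depend on the law.

\paragraph{Unknown error probabilities}
Fix $p\in(1/2,1)$ and put $\pb=1-p$. Fix also $\eta_0\in(0,\pb]$ with $\kappa:=p-\frac12-\eta_0>0$, and note that $\eta_0<1/4$. The constants in $\asymp$ and $O(\cdot)$ depend only on $p$ and $\eta_0$.

For $0\le\eta\le\eta_0$, a \emph{profile} is a measurable function $e(x,q)$ with $|e(x,q)-\pb|\le\eta$. Given $X^*$ and the past, the response to $q_i$ is wrong with probability $e(X^*,q_i)$. The profile is fixed before the search begins. It is \emph{blind} if $e(x,q)$ depends on $x$ only through $\one\{x\ge q\}$. Let $\Na$ and $\Nb$ be the query complexities for all profiles and for blind profiles. Taking $\eta=0$ gives the model of \cite{XXY}. Taking $\eta=\pb<1/4$ gives Massart noise with bound $2\pb$.

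\paragraph{A bounded number of errors}
A \emph{$k$-error mechanism} chooses each response as a function of $X^*$ and the queries so far, and gives at most $k$ wrong responses in any run. Let $N_k$ be the query complexity of this class.

\medskip
The paper \cite{XXY} also treats the requirement $\EE|\widehat X-X^*|\le\epsilon/2$. It implies $(4\epsilon,4)$-accuracy, so our lower bounds apply to it with $4\epsilon$ in place of $\epsilon$.

\section{Main results}\label{sec:results}

\subsection{Unknown error probabilities}
Define
\[
\psi_\eta(x)=x\left(1+\frac{\log x}{\log(1/\eta)}\right).
\]

\begin{theorem}\label{thm:main}
If $16\epsilon\le\delta\le1/(2L)$, $M\ge4$ and $0<\eta\le\eta_0$, then
\begin{align*}
\Nb&\asymp \log\frac1\epsilon+L\,\psi_\eta\Big(\log\frac\delta\epsilon\Big)+L\log M,\\
\Na&\asymp \psi_\eta\Big(\log\frac1\epsilon\Big)+L\,\psi_\eta\Big(\log\frac\delta\epsilon\Big)+L\log M .
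\end{align*}
\end{theorem}

The lower bound on $\Nb$ holds even if the false-negative rate is exactly $\pb$ and only the false-positive rate varies with the query.

The difference between the two formulas concerns the pure-learning phase identified in \cite{XXY}, in which the learner narrows the target to an interval of length about $L\delta$. Under blind noise this phase needs no protection, just as in \cite{XXY}. Under general profiles it does, because the noise in that phase may carry information about the finer digits of $X^*$.

Some restriction such as $\delta\le1/(2L)$ is necessary, as the next result shows.

\begin{theorem}\label{thm:end}
Let $L\ge3$, $\delta=1/L$, $\epsilon\le\delta/100$ and $M\ge4$. If $\eta=0$, then $\Na=O(L^3\log(M/\epsilon))$. If $0<\eta\le\eta_0$, then
\[
\frac1{6000\,\epsilon}\le \Nb\le\Na=O\Big(\frac{\log M}{\epsilon}\Big).
\]
\end{theorem}

Thus, for constant $M$, a non-adaptive grid search is optimal at the endpoint up to a constant factor, however small $\eta>0$ is.

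\subsection{A bounded number of errors}

\begin{theorem}\label{thm:lies}
If $16\epsilon\le\delta\le1/L$, $M\ge4$ and $k\ge1$, then
\[
\frac{kL}{120000}\log\frac\delta\epsilon\;\le\; N_k\;\le\;(2k+1)\Big(\log\frac1{L\delta}+L\log\frac\delta\epsilon+3L\Big).
\]
\end{theorem}

The bounds agree up to a constant factor when $\log(1/\delta)\le LR$. In every regime, the fraction $k/n$ of errors that a private learner can withstand is $O(1/(LR))$, no matter how many queries she makes. We have not tried to optimize any numerical constant.

\section{The querying strategy}\label{sec:alg}

\subsection{Background: search with backtracking}
We use the tree walk of Feige, Raghavan, Peleg and Upfal \cite{FRPU}. Split an interval containing the target into at most $2^D$ pieces. Arrange them as the leaves of a binary search tree of depth at most $D$, and attach below each leaf an infinite chain of copies of it.

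The walk starts at the root and lasts $2D$ rounds. Each round makes three comparisons: with the two endpoints of the current interval, and with its splitting point (or an endpoint again, if there is no splitting point). If the first two place the target outside the interval, the walk moves to the parent, or stays if it is at the root. Otherwise it moves to the indicated child. The output is the piece at the final position, or the first piece if that position is an internal vertex of the tree.

Consider the distance to the vertex at depth $2D$ on the correct chain. It starts at $2D$, falls by one in a round without errors, and rises by at most one in any other round. If at most $D/2$ comparisons are wrong, it ends at $D$ or less, and the output is correct. So if each comparison is wrong with conditional probability at most $b$, then
\begin{equation}\label{eq:walk}
\PP\{\text{wrong output}\}\le 2^{6D}b^{D/2}.
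\end{equation}

\subsection{Construction of the querying strategy}
Each comparison is decided by repeating a query $m$ times and applying the following rule, which we call a \emph{flat vote}. It is a real-valued relative of the correlation-immune functions of Siegenthaler \cite{Sie}, with immunity required under two measures at once.

\begin{lemma}\label{lem:vote}
There are $c>0$ and $m_0$, depending only on $p$ and $\eta_0$, with the following property. For every odd $m\ge m_0$ and $\eta\in(0,\eta_0]$ there exist $F:\{0,1\}^m\to[0,1]$ and $\beta\in[0,2^{-cm}]$ such that, whenever $r_1,\dots,r_m$ differ from a bit $s$ independently with probability $e\in[\pb-\eta,\pb+\eta]$, the vote $v\sim\mathrm{Bernoulli}(F(r))$ satisfies
\[
\big|\PP\{v\ne s\}-\beta\big|\le\eta^{cm}.
\]
\end{lemma}

Let $m(D)$ be the least odd $m\ge m_0$ that satisfies
\begin{equation}\label{eq:m}
\text{(a)}\quad 2^{6D}\big(2^{1-cm}\big)^{D/2}\le \frac{2^{-D}}M,
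\qquad\qquad
\text{(b)}\quad \eta^{cm}\le\frac1{200D}.
\end{equation}
Divide $[0,1)$ into $\lfloor1/(2L\delta)\rfloor$ equal \emph{blocks}, and each block into $2L$ equal \emph{slots}, all half-open. The slots have width $w\in[\delta,2\delta]$. We keep the three-stage layout of \cite{XXY}, including the replication introduced in \cite{TXX}.
\begin{enumerate}
\item Select a block by the tree walk with $D_1=\lceil\Lambda\rceil$, using flat votes of size $m(D_1)$. For blind profiles, omit condition (b) when choosing this size.
\item Query each of the $2L-1$ interior slot endpoints of that block $m_2=O(\log M)$ times. Select a slot that contradicts the fewest responses.
\item Split the selected slot into $2^{D_3}$ equal pieces, where $D_3=\lceil R\rceil+1$. Run the tree walk with flat votes of size $m(D_3)$. Submit each query at the same offset in all $2L$ slots, from left to right, and use only the response from the selected slot. Output the midpoint of the resulting piece.
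\end{enumerate}

\section{Lower bound proof strategies}\label{sec:lower}

A \emph{node} of level $j$ is an interval $[i4^{-j},(i+1)4^{-j})\subseteq[0,1)$. It has four children. Write $I_j(x)$ for the node of level $j$ that contains $x$. Two levels are special:
\begin{itemize}
\item \emph{cells} are the nodes with length in $(\delta/4,\delta]$, and $h$ denotes their level;
\item \emph{atoms} are the nodes with length in $[100\epsilon,400\epsilon)$.
\end{itemize}
Given $k\ge1$, let $A(I)$ be the set of indices of the first $k$ queries in $I$, or of all queries in $I$ if there are fewer. We often use the following fact:
\begin{equation}\label{eq:nest}
I'\subseteq I,\quad i\in A(I),\quad q_i\in I'\quad\Longrightarrow\quad i\in A(I').
\end{equation}
A child of $I$ is its \emph{favorite} if it contains more than $k/2$ of the queries of $A(I)$. A node has at most one favorite.

\subsection{Unknown error probabilities}\label{sec:test}
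Give each atom $\omega$ an independent value $S_\omega$, uniform on $[-1,1]$. The field $S=(S_\omega)$ defines a blind profile by
\begin{equation}\label{eq:profile}
\PP\{r=1\mid X^*=x,\ q\}=
\begin{cases}p,& q\le x,\\ \pb+\eta S_\omega,& q>x,\ q\in\omega,\end{cases}
\end{equation}
with value $\pb$ at $q=1$. Let $z=(p-\pb)/\eta\in[1,1/\eta]$. If $S_\omega$ could equal $z$, queries in $\omega$ would be answered as though the target lay to their right.

We reach this value by extrapolation, in the spirit of the signed estimators used in population recovery \cite{MS}. With $P_i$ the Legendre polynomials, put $g_d(s)=\sum_{i=0}^d(2i+1)P_i(z)P_i(s)$. By orthogonality,
\begin{equation}\label{eq:extra}
\EE[g_d(S_\omega)Q(S_\omega)]=Q(z)\qquad\text{for every polynomial $Q$ of degree at most $d$.}
\end{equation}
In particular $\EE g_d(S_\omega)=1$, and $g_0=1$. Since $|P_i|\le1$ on $[-1,1]$ and $|P_i(z)|\le(2z)^i$, we have $|g_d|\le(d+1)^2(2z)^d\le(8/\eta)^d\le\eta^{-3d}$ on $[-1,1]$.

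Let $I$ be a node larger than an atom. For an atom $\omega\subseteq I$, let $d_\omega$ be the number of queries of $A(I)$ in $\omega$. For $y\in I$, let $E_y$ be the event that $y$ lies in the favorite child of $I$ and the atom of $y$ contains no query of $A(I)$. The \emph{score} of $I$ is
\begin{equation}\label{eq:W}
W(I)=\frac1{|I|}\int_I\one\{E_y\}\prod_{\omega\subseteq I,\ \omega<y}g_{d_\omega}(S_\omega)\,dy,
\end{equation}
where $\omega<y$ means that $\omega$ lies strictly to the left of the atom of $y$. The adversary can compute the score from $S$ and the queries, and $|W(I)|\le G:=\eta^{-3k}$. If the queries are independent of $S$ on $I$, its mean is at most $1/4$. Around the target of a fast learner, its mean is typically about $1/2$ or more.

The test adds up scores at well-separated scales. Fix a \emph{root level} $h_0\in\{0,h\}$ and put
\begin{equation}\label{eq:par}
\rho=\log\frac{4^{-h_0}}\epsilon,\qquad T=\Big\lfloor\frac{\sqrt\rho}2\Big\rfloor,\qquad k=\Big\lfloor\frac{\log\rho}{24\log(1/\eta)}\Big\rfloor,
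\qquad\text{so that}\quad 2^k\le G\le\rho^{1/8}.
\end{equation}
The adversary draws $a$ uniformly from $\{0,\dots,T-1\}$ and sets $I^t(x)=I_{h_0+a+tT}(x)$ for $0\le t\le T$. These nodes have length at least $\epsilon2^{\rho/2-\sqrt\rho}$, so they are larger than atoms when $\rho$ is large. A point $x$ \emph{passes} if
\begin{enumerate}[(P1)]
\item the atom of $x$ contains a query;
\item for every $t<T$, no query of $A(I^t(x))$ lies in $I^{t+1}(x)$;
\item $\sum_{t<T}W(I^t(x))\ge T/3$.
\end{enumerate}
The outcome depends on $x$ only through its atom, and on $S$ only through its values on $I_{h_0}(x)$.

\begin{proposition}\label{prop:test}
There is an absolute constant $\rho_0$ such that the following hold if $\rho\ge\rho_0$ and $k\ge1$.
\begin{enumerate}[(i)]
\item For any fixed query sequence, $a$ and $x$, the probability over $S$ that $x$ passes is at most $\exp(-T/(288G^2))$.
\item Let a strategy be $(\epsilon,4)$-accurate under every blind profile, and run it under \eqref{eq:profile}. With probability at least $2/3$, either $X^*$ passes or $I_{h_0}(X^*)$ receives more than $kT^2/1000$ queries.
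\end{enumerate}
\end{proposition}

The learner can observe the field to the right of $X^*$, and may be able to make decoys there pass. To the left of $X^*$ the field has no effect on the responses. The adversary therefore examines the cells from left to right.

\subsection{A bounded number of errors}
Here the mechanism steers directly. At one random level it answers the first $k$ queries in the target's node according to a random point of that node. The adversary looks for nodes in which the queries gathered around the corresponding point. Once the learner notices the errors, she can flood that level with decoys. The adversary therefore examines the nodes in order of time.

\section{Conclusion and future work}\label{sec:concl}
A private learner must keep the noise from showing in her queries, and this costs more than correcting it. We have determined the cost for error probabilities in a known range, and for a bounded number of errors when $\epsilon\le\delta^{1+1/L}$.

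Two questions remain. The profiles \eqref{eq:profile} vary on the scale $\epsilon$, and we do not know how much smoothness in $q$ is needed to restore \eqref{eq:xxy}. Also, the mechanism in Theorem~\ref{thm:lies} knows $X^*$, as is usual in the R\'enyi--Ulam game. We do not know whether the same bound holds for an opponent who must overwrite responses while seeing only the queries.

\appendix

\section{Proof of Theorem~\ref{thm:main}}

\subsection{Proof of the upper bounds}

\begin{proof}[Proof of Lemma~\ref{lem:vote}]
By Hoeffding's inequality, the majority $\Maj(r)$ differs from $s$ with probability at most $\exp(-2\kappa^2m)$. So for any fixed $\eta_1>0$, the choice $F=\Maj$, $\beta=0$ works for all $\eta\ge\eta_1$ if $c$ is small enough. It remains to treat small $\eta$.

{\bf Step 1: low-degree polynomials.} Let $\mu_s$ be the law of $r$ when $e=\pb$, and $\EE_s$ its expectation. Let $\mathcal P$ be the space of polynomials on $\{0,1\}^m$ of degree at most $t=\lfloor\gamma m\rfloor$, where $\gamma>0$ is defined by $(3/\sqrt{\pb})^\gamma=\exp(\kappa^2/2)$. Hypercontractivity for biased bits \cite[Theorem~10.21]{OD} states that $\|\chi\|_4\le(\sqrt3\,\pb^{\,-1/4})^t\|\chi\|_2$ under $\mu_s$ for $\chi\in\mathcal P$. With H\"older's inequality this gives $\|\chi\|_2\le(3/\sqrt{\pb})^t\|\chi\|_1$. By Cauchy--Schwarz,
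\begin{equation}\label{eq:lam}
\EE_s\big[|\chi|\one\{\Maj\ne s\}\big]\le\lambda\,\EE_s|\chi|,\qquad \lambda:=\exp(-\kappa^2m/2).
\end{equation}
Choose $m_0$ so that $\lambda\le1/4$.

{\bf Step 2: correcting the majority.} For $\chi_0,\chi_1\in\mathcal P$, consider the vector $\nu=\chi_0\mu_0+\chi_1\mu_1$, indexed by $\{0,1\}^m$. On $\{\Maj=s\}$ use $|\nu|\ge|\chi_s|\mu_s-|\chi_{1-s}|\mu_{1-s}$. Summing and applying \eqref{eq:lam},
\[
\sum_r|\nu(r)|\ge(1-2\lambda)\big(\EE_0|\chi_0|+\EE_1|\chi_1|\big).
\]
Thus $\nu$ determines $(\chi_0,\chi_1)$. By \eqref{eq:lam} again, the linear functional $\nu\mapsto\sum_s\EE_s[(\Maj-s)\chi_s]$ has norm at most $2\lambda$ with respect to the $\ell_1$ norm. By the Hahn--Banach theorem, it equals $\sum_r\Delta(r)\nu(r)$ for some function $\Delta$ with $|\Delta|\le2\lambda$. Hence, for both values of $s$, the function $\Gamma_s=\Maj-\Delta-s$ is orthogonal to $\mathcal P$ under $\mu_s$. Put
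\[
F=\frac{\Maj-\Delta+2\lambda}{1+4\lambda}\in[0,1],\qquad \beta=\frac{2\lambda}{1+4\lambda}\le\sqrt\lambda .
\]
Then $|\PP\{v\ne s\}-\beta|\le|\EE\,\Gamma_s(r)|$, where the expectation is under the actual law of $r$.

{\bf Step 3: flatness.} That law has density $\prod_i(1+(e-\pb)\xi_i)$ with respect to $\mu_s$, where $\xi_i=(\one\{r_i\ne s\}-\pb)/(p\pb)$. Expand the product. Terms with at most $t$ factors $\xi_i$ are orthogonal to $\Gamma_s$. Since $|\Gamma_s|\le2$ and $\EE_s|\xi_i|=2$,
\[
|\EE\,\Gamma_s(r)|\le2\sum_{j>t}\binom mj(2\eta)^j\le 2\cdot3^m\eta^{\gamma m}\le\eta^{\gamma m/2}
\]
for all $\eta\le\eta_1:=6^{-2/\gamma}$.
\end{proof}

We now analyze the strategy of Section~\ref{sec:alg} under an arbitrary profile in the relevant class.

\medskip\noindent{\bf Accuracy:}
A flat vote is wrong with probability at most $2^{1-cm}$. By \eqref{eq:walk} and \eqref{eq:m}(a), stage~1 fails with probability at most $\epsilon/M$.

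Suppose that it succeeds. For stage~2 to select a given slot at distance $j$ from the correct one, at least half of the $jm_2$ responses at the endpoints between them must be wrong. So, for every value of $X^*$, stage~2 fails with probability at most
\begin{equation}\label{eq:stage2}
2\sum_{j\ge1}\exp(-2\kappa^2jm_2)\le\frac1{10M}\le\frac1{40}
\end{equation}
for a suitable $m_2=O(\log M)$.

If the slot is correct, stage~3 fails with probability at most $1/(32M)$, and its pieces have length at most $\epsilon$. The three failure probabilities sum to less than $1/M$.

\medskip\noindent{\bf Privacy:}
The query sequence is a function of the vote strings $v$ and $v'$ of stages 1 and~3. It therefore suffices to consider a deterministic estimate $\widetilde X(v,v')$.

Consider a tree walk with parameter $D$, and let $\zeta=1/(200D)$. A vote string determines the comparisons that were made. Given a rule $\sigma$ that assigns a correct answer to each possible comparison, define the weight $\pi_\sigma$ of the string as a product with one factor per vote: $\beta+\zeta$ if the vote disagrees with $\sigma$, and $1-\beta+\zeta$ otherwise. By Lemma~\ref{lem:vote} and \eqref{eq:m}(b), $\pi_\sigma$ bounds the probability of each string for every target whose correct answers are $\sigma$. Its total mass is $(1+2\zeta)^{6D}\le\exp(0.06)$.

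Describe a target by its block $B$, its slot, and its offset $u\in[0,w)$ in that slot. In stage~1 the correct answers depend only on $B$, and we call the weight $\pi_B$. For blind profiles, where (b) was omitted, the law of $v$ itself depends only on $B$, and we take $\pi_B$ to be that law. In stage~3 the correct answers depend only on $u$ if the correct slot was selected. Otherwise they are all $1$ or all $0$. Call the three weights $\pi_u,\pi_+,\pi_-$. By \eqref{eq:stage2},
\[
\PP\{v,\ v',\ \text{stage 1 succeeds}\mid X^*\}\le\mu_{B,u}(v,v'):=\pi_B(v)\Big(\pi_u(v')+\frac{\pi_+(v')+\pi_-(v')}{40}\Big).
\]
The measure $\mu_{B,u}$ does not depend on the slot, and its mass is at most $1.05\exp(0.12)<3/2$.

The $2L$ targets with given $(B,u)$ are spaced $w\ge\delta$ apart. For each $(v,v')$ and almost every $u$, at most one of them is within $\delta/2$ of $\widetilde X(v,v')$. There are $1/(2Lw)$ blocks, so
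\[
\PP\{|\widetilde X-X^*|\le\delta/2\}\le\frac\epsilon M+\sum_B\int_0^w\sum_{v,v'}\mu_{B,u}(v,v')\,du\le\frac\epsilon M+\frac3{4L}\le\frac1L .
\]

\medskip\noindent{\bf Query complexity:}
Condition \eqref{eq:m}(a) holds once $m$ exceeds $O(1+\log M/D)$, and (b) holds once $m$ exceeds $O(1+\log D/\log(1/\eta))$. Hence $D\,m(D)=O(\psi_\eta(D)+\log M)$. Without (b), the bound is $O(D+\log M)$. The strategy makes at most $6D_1m(D_1)+2Lm_2+12LD_3m(D_3)$ queries, which gives both upper bounds. \qed

\subsection{Proof of the lower bounds}

\subsubsection{Auxiliary lemmas}
Generate the responses from independent uniform variables $U_1,U_2,\dots$ on $[0,1]$, setting $r_i=1$ when $U_i$ is below the conditional probability of that response.

\begin{lemma}\label{lem:count}
Fix a blind profile, a node $I$ and $k\ge1$. Condition on $Y$, on all $U_i$, and on $X^*\in I$.
\begin{enumerate}[(a)]
\item The queries of $A(I)$ lie in a set of fewer than $2^k$ points that does not depend on $X^*$.
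\item The probability that $I$ receives fewer than $k$ queries and $|\widehat X-X^*|\le\epsilon/2$ is at most $2^{k-1}\epsilon/|I|$.
\end{enumerate}
\end{lemma}
\begin{proof}
Under the conditioning, $X^*$ is uniform on $I$, and $r_i$ is determined by $q_i$ and its correct answer. A query outside $I$ has the same correct answer for all targets in $I$. So the run follows a path in a fixed binary tree that branches only at queries in $I$. The first $k$ layers contain fewer than $2^k$ branching vertices, which proves (a). At most $2^{k-1}$ leaves are reached after fewer than $k$ branchings. Each gives one value of $\widehat X$, which proves (b).
\end{proof}

\begin{lemma}\label{lem:fav}
Let $J_0\supset\dots\supset J_m$ be nodes of consecutive levels. Suppose that $J_0$ receives $n_0$ queries and $J_m$ receives at least $k$. Then $J_{j+1}$ is the favorite of $J_j$ for all but at most $2n_0/k$ values of $j<m$.
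\end{lemma}
\begin{proof}
Each $A(J_j)$ has size $k$. If $J_{j+1}$ is not the favorite of $J_j$, then $|A(J_{j+1})\setminus A(J_j)|\ge k/2$. These differences are pairwise disjoint: for $i<j$, an index in $A(J_{i+1})\cap A(J_{j+1})$ belongs to $A(J_j)$ by \eqref{eq:nest}. All of their queries lie in $J_0$.
\end{proof}

\begin{lemma}\label{lem:steer}
Run any strategy under \eqref{eq:profile}, and let $I$ be a node larger than an atom. Condition on $X^*\in I$, on $Y$, on $S$ outside $I$, and on the responses that precede the first query in $I$ (all responses, if there is no such query). Then
\[
\EE\,W(I)\ge\tfrac12-\PP\{E_{X^*}\text{ fails}\}.
\]
\end{lemma}
\begin{proof}
The probability of the conditioned responses depends neither on the position of $X^*$ in $I$ nor on $S$ inside $I$. These variables therefore remain independent and uniform. Write $\PP_x$ and $\EE_x$ for further conditioning on $X^*=x$. We claim that for all $x,y\in I$,
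\begin{equation}\label{eq:steer}
\EE_x\Big[\one\{E_y\}\prod_{\omega\subseteq I,\ \omega<y}g_{d_\omega}(S_\omega)\Big]=\PP_{\max(x,y)}\{E_y\}.
\end{equation}

Write both sides as sums over the strings of further responses, stopped after the $k$th query in $I$ or at the end of the run. A string determines the queries, the numbers $d_\omega$, and whether $E_y$ holds. Fix a string for which it holds. Given $x$ and $S$, its probability is a product with one factor per query. The factors for queries outside $I$ are the same for all targets in $I$. The factors for queries in an atom $\omega\subseteq I$ form a polynomial in $S_\omega$ of degree at most $d_\omega$.

By \eqref{eq:extra}, averaging against the weights substitutes $S_\omega=z$ for every $\omega<y$. Every query in these atoms then has response $1$ with probability $p$, as it does when the target is $\max(x,y)$. The atom of $y$ contains no query of the string. A query to the right of that atom has the same correct answer for $x$ as for $\max(x,y)$. So the two sums agree term by term, and \eqref{eq:steer} follows.

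Now average \eqref{eq:steer} over $x,y\in I$ and discard the nonnegative contribution of $x>y$. Let $u(y)=(y-\min I)/|I|\in[0,1]$. We obtain
\[
\EE\,W(I)\ge\frac1{|I|}\int_Iu(y)\,\PP_y\{E_y\}\,dy=\EE\big[u(X^*)\one\{E_{X^*}\}\big]\ge\tfrac12-\PP\{E_{X^*}\text{ fails}\}.\qedhere
\]
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:test}}
Below, $o(1)$ denotes a quantity that tends to $0$ as $\rho\to\infty$, uniformly in everything else.

\medskip\noindent{\it Proof of (i):}
Condition (P2) does not involve $S$, so we may assume that it holds. Then $W(I^t(x))$ depends only on the field in $I^t(x)\setminus I^{t+1}(x)$, and the $T$ scores are independent. Each lies in $[-G,G]$. Each has mean at most $1/4$, because the weights have mean $1$ and $E_y$ confines $y$ to one child. Hoeffding's inequality with deviation $T/12$ gives the claim.

\medskip\noindent{\it Proof of (ii):}
Write $I^t=I^t(X^*)$. Let $\mathcal S_t$ be the event that no query of $A(I^t)$ lies in $I^{t+1}$. Let $\mathcal G_t$ be the event that $X^*$ lies in the favorite child of $I^t$.

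{\bf Step 1: a martingale bound.} Let $\mathcal F_t$ be generated by $a$, $Y$, the node $I^t$, the field outside $I^t$, and the responses that precede the first query in $I^t$. These $\sigma$-fields increase with $t$. Moreover, $\mathcal F_t$ is determined by $a,Y,S,(U_i)$ and $I^t$. Lemma~\ref{lem:count}(a) therefore gives
\begin{equation}\label{eq:sep}
\PP\{\mathcal S_t^c\mid\mathcal F_t\}\le2^k4^{-T}.
\end{equation}
For $t<T$ define
\[
V_t=W(I^t)\one\{\mathcal S_t\}+\one\{(\mathcal S_t\cap\mathcal G_t)^c\}.
\]
The $\sigma$-field $\mathcal F_{t+1}$ determines all queries up to and including the first one in $I^{t+1}$, so it determines $\mathcal S_t$. On $\mathcal S_t$ it also determines $A(I^t)$, the field on the atoms containing those queries, and $\mathcal G_t$. Hence $V_t$ is $\mathcal F_{t+1}$-measurable.

The event $\mathcal S_t\cap\mathcal G_t$ implies $E_{X^*}$ for the node $I^t$. By Lemma~\ref{lem:steer} and \eqref{eq:sep},
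\[
\EE[V_t\mid\mathcal F_t]\ge\tfrac12-G\,2^k4^{-T}\ge0.45
\]
for large $\rho$. Since $|V_t|\le2G$, Chebyshev's inequality for the martingale differences $V_t-\EE[V_t\mid\mathcal F_t]$ yields
\[
\PP\Big\{\sum_{t<T}V_t<0.4\,T\Big\}\le\frac{1600\,G^2}T=o(1).
\]
By \eqref{eq:sep}, all the events $\mathcal S_t$ hold with probability $1-o(1)$. So with probability $1-o(1)$, the point $X^*$ satisfies (P2) and
\begin{equation}\label{eq:sum}
\sum_{t<T}W(I^t)\ge0.4\,T-\#\{t<T:\mathcal G_t\text{ fails}\}.
\end{equation}

{\bf Step 2: accuracy forces queries near the target.} Let $\mathcal D$ be the event that $X^*$ satisfies (P1) and that $I_{h_0+T^2}(X^*)$ receives at least $k$ queries. This node has length at least $\epsilon2^{\rho/2}$. Apply Lemma~\ref{lem:count}(b) to it, and also to the atom of $X^*$ with $k=1$. Accuracy gives
\[
\PP\{\mathcal D\}\ge\tfrac34-\tfrac1{100}-2^{k-\rho/2}=0.74-o(1).
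\]

{\bf Step 3: few failures at the tested levels.} Fix a run in which $\mathcal D$ holds and $I_{h_0}(X^*)$ receives at most $kT^2/1000$ queries. By Lemma~\ref{lem:fav}, the target lies in the favorite child at all but $T^2/500$ of the levels $h_0,\dots,h_0+T^2-1$. The shift $a$ is independent of the run, and each of these levels is tested with probability $1/T$. By Markov's inequality, more than $T/20$ of the events $\mathcal G_t$ fail with probability at most $0.04$. Otherwise the right side of \eqref{eq:sum} is at least $0.35\,T>T/3$.

Altogether, the event in (ii) has probability at least $0.70-o(1)\ge2/3$. \qed

\subsubsection{Completing the proof}
Both classes contain the constant profile $e=\pb$. For that profile, \cite[Theorem~5]{XXY} states that if $4\epsilon\le\delta\le1/L$, then every accurate and private strategy has
\[
n\ge c(p)\max\Big\{L\log\frac\delta{8\epsilon},\ \log\frac1{4\epsilon},\ L\log\frac M8\Big\}
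\]
for some $c(p)>0$. Since $R\ge4$, this gives $n=\Omega(\Lambda+LR+L\log M)$. It remains to prove
\[
\Nb=\Omega\Big(\frac{LR\log R}{\log(1/\eta)}\Big)\qquad\text{and}\qquad\Na=\Omega\Big(\frac{\Lambda\log\Lambda}{\log(1/\eta)}\Big).
\]
For the first we take $h_0=h$, so that $R-2<\rho\le R$. For the second we take $h_0=0$, so that $\rho=\Lambda$. If $\rho$ is bounded or $k=0$, the required bound follows from the one just cited. So assume that $\rho$ is large and $k\ge1$. Then
\[
kT^2\asymp\frac{\rho\log\rho}{\log(1/\eta)}\qquad\text{and}\qquad kT^2\exp\Big(-\frac T{288G^2}\Big)=o(1).
\]

\medskip\noindent{\bf Blind profiles.}
Suppose that an accurate strategy has $n\le LkT^2/10^5$, and draw the profile \eqref{eq:profile}. The adversary \emph{marks} a cell if it receives more than $kT^2/1000$ queries or contains a passing point. By Proposition~\ref{prop:test}(ii), the cell of $X^*$ is marked with probability at least $2/3$.

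At most $L/100$ cells are marked for the first reason. Given $X^*$ and the run, the field on the cells to the left of the target's cell is still independent and uniform, because \eqref{eq:profile} never uses it. At most $n$ atoms satisfy (P1). By Proposition~\ref{prop:test}(i), the expected number of cells on the left that contain a passing point is at most $L\cdot o(1)\le L/100$.

Let $K=\lfloor L/2\rfloor\ge L/3$. By Markov's inequality, there are $K$ or more marked cells to the left of the target's cell with probability at most $0.06$. The adversary picks $j$ uniformly from $\{1,\dots,K\}$ and outputs the midpoint of the $j$th marked cell from the left, if there is one. He succeeds with probability at least
\[
\frac{2/3-0.06}K>\frac1L .
\]
This is an average over $S$, so some fixed blind profile violates privacy. Hence $\Nb>LkT^2/10^5$.

\medskip\noindent{\bf All profiles.}
Suppose that an accurate strategy has $n\le kT^2/1000$. For each cell $C$ draw an independent field $S^C$ on the atoms of the whole of $[0,1)$. Define a profile by using \eqref{eq:profile} with the field $S^C$ when $x\in C$. The target, the field of its cell and the run then have the same joint law as in Proposition~\ref{prop:test}(ii). Given these, the other fields are still independent and uniform.

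The adversary marks $C$ if some $x\in C$ passes with respect to $S^C$. The root node $[0,1)$ receives at most $kT^2/1000$ queries, so the target's cell is marked with probability at least $2/3$. Cells are longer than $4\epsilon$, so each atom meets at most $100$ cells. By Proposition~\ref{prop:test}(i), some other cell is marked with probability at most $100n\exp(-T/(288G^2))=o(1)$. The midpoint of a marked cell therefore succeeds with probability greater than $1/2\ge1/L$. Again some fixed profile violates privacy, so $\Na>kT^2/1000$. Together with $\Na\ge\Nb$, this completes the proof. \qed

\section{Proof of Theorem~\ref{thm:end}}
In this section the slots are the intervals $[j\delta,(j+1)\delta)$ for $0\le j<L$.

\medskip\noindent{\bf Upper bounds:}
For any $\eta\le\eta_0$, apply the procedure of stage~2 to a partition of $[0,1)$ into $\lceil1/\epsilon\rceil$ equal intervals, and output the midpoint of the selected one. This uses $O(\epsilon^{-1}\log M)$ queries and is accurate by \eqref{eq:stage2}. The queries are fixed in advance, so the adversary succeeds with probability at most $\delta=1/L$.

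Now let $\eta=0$, and let $u^*$ be the offset of $X^*$ in its slot. For $u\in[0,\delta]$,
\[
\sum_{j=0}^{L-1}\one\{X^*\ge j\delta+u\}-\sum_{j=1}^{L-1}\one\{X^*\ge j\delta\}=\one\{u^*\ge u\}.
\]
Submit these $2L-1$ queries, and let $Z\in[1-L,L]$ be the corresponding signed sum of the responses. Its mean is $p$ if $u^*\ge u$ and $\pb$ otherwise. Draw a bit that is $1$ with probability $(Z+L-1)/(2L-1)$. This bit equals $\one\{u^*\ge u\}$ with probability exactly $\frac12+\frac{p-1/2}{2L-1}$, whatever the slot of $X^*$.

A majority of $O(L^2)$ such bits is wrong with probability at most $2^{-16}$. By \eqref{eq:walk}, the tree walk with $D=\lceil\log(2M/\epsilon)\rceil$ then finds $u^*$ to within $\epsilon/2$, except with probability $1/(2M)$. The slot is found by the non-adaptive procedure of stage~2. The total is $O(L^3\log(M/\epsilon))$ queries. Their law depends on $X^*$ only through $u^*$, so given the queries and $u^*$, the $L$ slots are equally likely. The strategy is therefore private.

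\medskip\noindent{\bf Lower bound:}
Let $\eta>0$, and fix a strategy that is accurate and private under every blind profile. The adversary can output the midpoint of the slot with the largest posterior probability. Privacy thus forces every slot to have posterior probability exactly $1/L$, almost surely. In other words, under every blind profile the slot of $X^*$ is independent of the queries.

Fix a measurable set of query sequences. For measurable $f:[0,1]\to[0,1]$, let $\Phi(f)$ be the probability of this set when each query $q$ receives the response $1$ with probability $f(q)$. For two such functions $f_0,f_1$, let $[f_1,f_0]_t$ equal $f_1$ on $[0,t]$ and $f_0$ on $(t,1]$. Independence gives
\begin{equation}\label{eq:ends}
\int_0^\delta\Phi([f_1,f_0]_t)\,dt=\int_{1-\delta}^1\Phi([f_1,f_0]_t)\,dt
\end{equation}
whenever $|f_1-p|\le\eta$ and $|f_0-\pb|\le\eta$.

For an arbitrary pair $(f_1,f_0)$, consider the pairs $(1-\theta)(p,\pb)+\theta(f_1,f_0)$. Summing over response strings shows that both sides of \eqref{eq:ends} are polynomials in $\theta$ of degree at most $n$. They agree for $0\le\theta\le\eta$, and hence at $\theta=1$. So \eqref{eq:ends} holds for all $f_0,f_1$.

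Let $f^x=[p,\pb]_x$ be the response function of the target $x$ under the constant profile. Take $x,x'\in[\delta,1-\delta)$, and set $f_0=f^x$ and $f_1=f^{x'}$. These two functions agree on $[0,\delta]$ and on $[1-\delta,1]$. Thus $[f_1,f_0]_t$ equals $f^x$ on the left side of \eqref{eq:ends} and $f^{x'}$ on the right side. It follows that $\Phi(f^x)=\Phi(f^{x'})$. Under the constant profile, the law of the queries is therefore the same for all targets in $[\delta,1-\delta)$.

Consequently, the probability that $X^*$ lies in this interval and its atom contains a query is at most $400n\epsilon$. By Lemma~\ref{lem:count}(b) with $k=1$, the probability that the learner is accurate while the atom of $X^*$ contains no query is at most $1/100$. The interval has length at least $1/3$, so
\[
\frac13-\frac14\le400n\epsilon+\frac1{100}.
\]
Hence $n\ge1/(6000\epsilon)$. \qed

\section{Proof of Theorem~\ref{thm:lies}}

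\noindent{\bf Upper bound:}
By \cite[Theorem~1]{XXY}, with noiseless responses there is a $(\delta,L)$-private strategy that is accurate with probability one and uses at most $\lfloor\log\frac1{L\delta}\rfloor+L(\lceil R\rceil+2)-1$ queries. Repeat each of its queries $2k+1$ times and take the majority. Every majority is correct, so neither the queries nor the estimate depend on the errors.

\medskip\noindent{\bf Lower bound:}
Let $h'$ be the last level whose nodes have length at least $4\epsilon$, and let $H=h'-h+1$. Then $H\ge\max\{1,(R-4)/2\}\ge R/6$. Suppose that a strategy is accurate under every $k$-error mechanism and has $n\le kHL/20000$. We show that it is not private.

{\bf Step 1: the mechanism.} Choose $j$ uniformly from $\{h,\dots,h'\}$. Give each node $I$ of level $j$ an independent \emph{key} $y_I$, uniform on $I$. Let $I^*=I_j(X^*)$ and $X'=y_{I^*}$. The mechanism answers the first $k$ queries in $I^*$ as though the target were $X'$, and all other queries correctly. For each fixed choice of $j$ and the keys, this is a $k$-error mechanism.

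The \emph{reference run} is the error-free run with the same seed and with target $X'$. It agrees with the actual run up to and including the $k$th query in $I^*$. If it places at most $k$ queries in $I^*$, the two runs agree throughout. The point $X'$ is uniform on $[0,1)$ and independent of $(j,Y)$, so the reference run is independent of $j$. Given $(j,X',Y)$, the target $X^*$ is uniform on $I^*$, and the other keys are independent and uniform.

{\bf Step 2: the reference run goes deep.} Let $\mathcal D$ be the event that the reference run places more than $k$ queries in $I_{h'}(X')$. Take $j=h'$. If $\mathcal D$ fails, then $\widehat X$ is determined by $(X',Y)$, so it is inaccurate with conditional probability at least $1-\epsilon/|I^*|\ge3/4$. Accuracy gives $\frac34\PP\{\mathcal D^c\}\le\frac14$, that is, $\PP\{\mathcal D\}\ge2/3$.

{\bf Step 3: the adversary.} For an index $i$, let $b_i$ be the least level $\ell\in[h,h']$ with $i\in A(I_\ell(q_i))$, if there is one. It depends only on $q_1,\dots,q_i$. For a node $I$ of level $j$, call $i\in A(I)$ a \emph{witness} if $q_i$ and $y_I$ lie in the same node of level
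\[
j+\lfloor(j-b_i)/100\rfloor .
\]
Mark $I$ if $|A(I)|=k$ and at least $k/2$ of these indices are witnesses. Whether $I$ is marked is decided at the time of its $k$th query. The adversary lists the marked nodes in order of these times. He picks one of the first $K=\lfloor L/2\rfloor$ positions uniformly at random and outputs the midpoint of the node there, if any.

Suppose that in the \emph{reference} run $I^*$ is marked and fewer than $K$ other nodes are marked. By Step~1, $I^*$ is then among the first $K$ marked nodes of the actual run. It therefore suffices to analyze the reference run.

{\bf Step 4: the true node is marked.} Fix a reference run in $\mathcal D$, so that $|A(I_j(X'))|=k$ for all $j\in[h,h']$. By \eqref{eq:nest}, the levels $j\in[h,h']$ with $i\in A(I_j(X'))$ form an interval $[b_i,\ell_i]$, if there are any. The point $q_i$ shares its node of level $\ell_i$ with $X'$. So $i$ can fail to be a witness at a level $j\in[b_i,\ell_i]$ only if
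\[
\ell_i+1-j\le(j-b_i)/100\le(\ell_i-b_i)/100 .
\]
This holds for at most one hundredth of the levels in the interval. Hence at most $kH/100$ of the $kH$ pairs $(i,j)$ are failures. A level at which the true node is unmarked accounts for more than $k/2$ failures, so there are at most $H/50$ such levels. Since $j$ is uniform and independent of the reference run, $I^*$ is marked with probability at least $2/3-0.02$.

{\bf Step 5: few other nodes are marked.} Condition on the reference run and on $j$. An index $i$ with $b_i\le j$ is a witness for a node other than $I^*$ with probability at most $4^{-\lfloor(j-b_i)/100\rfloor}$. No other index is a witness. Averaging over $j$, the expected number of witnesses for nodes other than $I^*$ is at most
\[
\frac nH\sum_{d\ge0}4^{-\lfloor d/100\rfloor}=\frac{400n}{3H}.
\]
The expected number of other marked nodes is thus at most $800n/(3kH)\le L/75$. Since $K\ge L/3$, there are $K$ or more of them with probability at most $0.04$.

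The adversary succeeds with probability at least $(2/3-0.06)/K>1/L$. Some fixed choice of $j$ and the keys therefore violates privacy. We conclude that $N_k>kHL/20000\ge kLR/120000$. \qed

\end{document}
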